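\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{define}{Definition}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{known}[lemma]{Theorem}

\title{Identifying Smooth Nonlinear Feedback Models\\ Takes as Many Hard Interventions as Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments are the costly part of causal discovery. For $d$ variables, $O(\log d)$ hard interventions are known to suffice for linear models with cycles, and for faithful unconfounded models without cycles. We show that this economy is lost when nonlinearity and feedback occur together. We consider smooth, uniquely solvable structural equations that are monotone, but not necessarily additive, in their noise. To identify all such models, a design must leave at least $|S|$ distinct nonempty subsets of every node set $S$ free of intervention. Consequently, exactly $d$ experiments are necessary and sufficient for the mechanisms, and at least $d-1$ are necessary for the graph when faithfulness is not assumed. The lower bounds hold for adaptive designs, arbitrarily weak feedback, and noise known to be independent and Gaussian. For a class of designs that includes the binary logarithmic design with $d\ge 32$, the mechanisms are unidentifiable on an open dense set of unconfounded models. Finally, for every $d\ge3$, observational data and all single-node interventions can leave the sign of a direct effect undetermined once the noise may depart arbitrarily little from joint Gaussianity.
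\end{abstract}

\section{Introduction}

A causal model is useful because it predicts the outcome of experiments that were never run. The basic question of experimental design is therefore which experiments must be run before the others can be predicted. The question is pressing in gene regulation, where there are many variables and the mechanisms are nonlinear and form feedback loops.

Two classical answers are encouraging. For acyclic graphs without confounders, $\lfloor\log_2 d\rfloor+1$ experiments determine the graph under faithfulness, whatever the form of the mechanisms \cite{egs}. For linear models with cycles and confounders, Hyttinen, Eberhardt and Hoyer \cite{llc} showed that the coefficients are determined under the \emph{pair condition}: for every ordered pair $(i,j)$ of distinct nodes, some experiment intervenes on $i$ and leaves $j$ free. This condition can be met with $O(\log d)$ experiments \cite{selection}.

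Differentiable methods now fit nonlinear models to interventional data, first for acyclic graphs \cite{dcdi}, then with cycles \cite{nodags}, and recently with cycles and correlated Gaussian noise \cite{dccd}. In the last of these works, Sethuraman and Fekri give a guarantee up to an interventional equivalence class. They leave open which conditions on the targets are necessary for exact recovery. They also recall that the $d$ single-node interventions suffice in the linear case, and report that these, together with observational data, work well in nonlinear simulations.

Existing lower bounds do not answer this question. Mokhtarian et al.\ \cite{mokhtarian} and Xu and Zhang \cite{xu} bound the number and size of the experiments needed to distinguish cyclic graphs through separation statements. A likelihood uses more than separation statements, and in linear models the extra information is what makes $O(\log d)$ experiments enough. Eberhardt \cite{eberhardt} gives discrete models with latent variables that agree in distribution under many experiments, but they lie outside the smooth invertible class that flow-based methods fit. For a single observational distribution, smooth ambiguities come from measure-preserving maps, as in nonlinear ICA \cite{hp}. That construction gives no control over the other experiments of a design. On the positive side, Saengkyongam and Silva \cite{ss} identify joint effects from observational and single-variable data in acyclic models with additive Gaussian noise.

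\paragraph{Contributions.} We work with smooth, uniquely solvable models that are monotone in their noise. All our constructions give exact equality of distributions, so they constrain every method.
\begin{itemize}[leftmargin=15pt]
\item We prove a necessary condition on the targets, the \emph{trace condition}. It implies that the mechanisms require $d$ experiments in the worst case, which is tight, and that the graph requires at least $d-1$ in the absence of faithfulness (Theorem~\ref{thm:main}).
\item For designs whose target sets are sufficiently far apart, we show that an open dense set of unconfounded models is unidentifiable (Theorem~\ref{thm:generic}).
\item We show that single-node interventions can fail to identify the mechanisms. For $d=3$ they fail under independent Gaussian noise. For all $d\ge3$, even with observational data, they fail under noise that is pairwise Gaussian and arbitrarily close to jointly Gaussian (Theorem~\ref{thm:single}).
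\end{itemize}

\paragraph{Organization.} Section~\ref{sec:setup} defines the models and the experiments. Section~\ref{sec:trace} presents the trace condition, Section~\ref{sec:single} treats single-node interventions, and Section~\ref{sec:discussion} discusses the scope of the results. Complete proofs are in the appendices.

\section{Problem Setup}\label{sec:setup}

\subsection{Structural Equations and Forward Maps}

Let $V=\{1,\dots,d\}$ and consider the equations
\[
X_i=F_i(X_{-i},Z_i),\qquad i\in V .
\]
Each $F_i$ is smooth, and $F_i(x_{-i},\cdot)$ is an increasing diffeomorphism of $\R$. The noise $Z$ has standard normal marginals and a positive continuous density. Dependence among its coordinates represents confounding; in \cite{dccd} the vector $Z$ is jointly Gaussian. We call a model \emph{unconfounded} if $Z\sim\mathcal N(0,I)$. We call it \emph{$L$-contractive} if $x\mapsto F(x,z)$ is $L$-Lipschitz for every $z$.

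Let $\Phi$ be the standard normal distribution function. The \emph{forward map} $T:\R^d\to(0,1)^d$ is defined by $T_i(x)=\Phi(z_i)$, where $z_i$ solves $x_i=F_i(x_{-i},z_i)$. Equivalently,
\[
T_i(x)=\Pr\big(X_i\le x_i\mid \mathrm{do}(X_{-i}=x_{-i})\big).
\]
Thus models with different mechanisms always disagree about some experiment. The graph has the edge $j\to i$, for $j\ne i$, when $\partial_jT_i\not\equiv0$. We write $J_{ij}=\partial_jT_i$ for the Jacobian and $J_U$ for its principal submatrix on $U\subseteq V$.

\begin{assume}[Regularity]\label{as:regular}
For every nonempty $U\subseteq V$ and every $x_{V\setminus U}$, the map $x_U\mapsto T_U(x)$ is a diffeomorphism from $\R^U$ onto $(0,1)^U$, and $\det J_U>0$.
\end{assume}

All models in this paper satisfy Assumption~\ref{as:regular}. They have a unique equilibrium under every intervention, so they are simple in the sense of \cite{bongers}. Conversely, every smooth $T$ satisfying the assumption defines mechanisms $F_i$, with $\partial_jF_i=-J_{ij}/J_{ii}$. In particular, a model is $L$-contractive if $|J_{ij}/J_{ii}|\le L/d$ everywhere for $i\ne j$.

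\subsection{Interventions}

A \emph{design} is a family $\cI=\{I_1,\dots,I_K\}$ of target sets. Passive observation, $I_k=\emptyset$, counts as an experiment. Experiment $k$ replaces the equations of the nodes in $I_k$ by assigned values. We call $U_k=V\setminus I_k$ its \emph{free set}. For a free set $U$, the density of $X_U$ under $\mathrm{do}(X_{V\setminus U}=x_{V\setminus U})$ is
\begin{equation}\label{eq:density}
c_U\big(T_U(x)\big)\,\det J_U(x),
\end{equation}
where $c_U$ is the density of $(\Phi(Z_i))_{i\in U}$. In an unconfounded model $c_U=1$, so an experiment reveals one principal minor of $J$.

Two models are \emph{indistinguishable under $\cI$} if \eqref{eq:density} agrees for them at every $x\in\R^d$ and for every nonempty $U_k$. They then produce the same data however the assigned values are chosen or randomized.

\section{The Trace Condition}\label{sec:trace}

We first state the necessary condition and its consequences. We then show that for many designs the failure of identification is generic.

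\subsection{A necessary condition on the targets}

\begin{define}[Trace condition]
A design satisfies the \emph{trace condition at} $S\subseteq V$ if there are at least $|S|$ distinct nonempty sets among $U_1\cap S,\dots,U_K\cap S$.
\end{define}

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $0<L<1$. Within the class of unconfounded $L$-contractive models satisfying Assumption~\ref{as:regular}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item There is a model $M^\ast$ such that every design violating the trace condition at some $S$ leaves $M^\ast$ indistinguishable from a continuum of models with distinct mechanisms.
\item For every node $m$ there is a model $M_m^\ast$ in which $m$ is isolated, such that every design violating the trace condition at some $S\not\ni m$ leaves $M_m^\ast$ indistinguishable from a model with an edge out of $m$.
\end{enumerate}
Hence identifying the mechanisms of every model in the class requires $K\ge d$, and identifying every graph requires $K\ge d-1$. Both bounds also hold for adaptively chosen experiments.
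\end{theorem}

The bound for mechanisms is tight, because the $d$ experiments with free sets $\{1\},\dots,\{d\}$ reveal $T_1,\dots,T_d$ under any noise law that we allow. One further observational experiment then reveals the noise law. The lower bounds carry over to every larger class, including the class with unknown Gaussian confounding.

\begin{proof}[Proof (Sketch)]
We must deform $T$ while fixing a list of principal minors of its Jacobian. On a minimal set that violates the trace condition, this is a nonlinear system of partial differential equations with more unknowns than equations. Counting alone does not give solutions, since the system may have hidden conservation laws. We show that, for generic $T$, the only such laws are those of total probability. The linearized system, written in divergence form, then has a right inverse that is a differential operator. The Nash--Moser theorem yields exact deformations supported in a small ball. Placing one ball for each node set in a single model gives $M^\ast$. See Appendix~\ref{app:theory} for the complete proof.
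\end{proof}

Combining a differential right inverse with a hard implicit function theorem is Gromov's strategy \cite[\S2.3]{gromov}. His existence theorem for such inverses concerns operators with generic coefficients. Our coefficients are cofactors of a single Jacobian, so the inverse needs a separate argument.

\subsection{Generic models}

For a family $P$ of sets, let $\var(P)=\bigcup P\setminus\bigcap P$ be the set of nodes on which its members disagree.

\begin{define}[Spread family]
A family $\cU$ of nonempty sets is \emph{spread} if $|\var(P)|\ge|P|$ for every $P\subseteq\cU\cup\{\emptyset\}$ with $|P|\ge2$.
\end{define}

We give the unconfounded models the topology of locally uniform convergence of $T$ and all its derivatives.

\begin{theorem}\label{thm:generic}
Suppose that the nonempty free sets of $\cI$ form a spread family. Among the unconfounded models satisfying Assumption~\ref{as:regular}, there is an open dense set each of whose members is indistinguishable under $\cI$ from a continuum of unconfounded models with distinct mechanisms.
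\end{theorem}

For example, let $d=2^b\ge32$ and label the nodes by binary strings. For each bit, intervene once on the nodes where it is $0$ and once on those where it is $1$, and add the observational experiment. This design satisfies the pair condition. Together with $\emptyset$, its free sets number $2b+2\le d/2$, and any two of them disagree on at least $d/2$ nodes. So it identifies linear models, but not generic smooth ones.

\section{Single-Node Interventions}\label{sec:single}

For $d\ge3$, the single-node design satisfies both the pair condition and the trace condition. The next theorem shows that these conditions together are still not sufficient.

\begin{theorem}\label{thm:single}
Let $0<L<1$ and $\epsilon_0>0$. In each of the following settings there are two $L$-contractive models satisfying Assumption~\ref{as:regular} that are indistinguishable under $\cI$ and have opposite direct effects of $X_2$ on $X_1$, in the sense that $\partial_2T_1^+=-\partial_2T_1^-\not\equiv0$.
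\begin{enumerate}[label=(\roman*)]
\item $d=3$, $\cI=\{\{1\},\{2\},\{3\}\}$, and both models are unconfounded.
\item $d\ge3$ is arbitrary and $\cI=\{\emptyset,\{1\},\dots,\{d\}\}$. In both models the noise coordinates are pairwise independent standard normal variables, and the ratio of the noise density to that of $\mathcal N(0,I)$ lies in $[1-\epsilon_0,1+\epsilon_0]$.
\end{enumerate}
\end{theorem}

The design in (ii) is the default design of the synthetic experiments in \cite{dccd}.

\begin{proof}[Proof (Sketch)]
We perturb an additive-noise collider $X_1\to X_3\leftarrow X_2$ by an oscillating field $u$ that changes none of the three experiments to first order. With two free nodes, the density is quadratic in $T$. The perturbations $+\epsilon u$ and $-\epsilon u$ therefore agree exactly. These experiments involve only the bivariate marginals of the noise. For (ii) we use the remaining freedom in its joint law to match the observational distributions. See Appendix~\ref{app:single} for the complete proof.
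\end{proof}

\section{Discussion}\label{sec:discussion}

For smooth monotone models with feedback, the worst-case number of hard interventions needed to identify the mechanisms is exactly $d$, compared with $O(\log d)$ for linear models. The gap arises without confounding and with arbitrarily weak loops. Under a spread design, a generic unconfounded model has exact rivals that disagree with it about an unseen experiment. A flexible learner must then rely on its parametrization to choose among them.

The results have limits. Our alternative models need not have additive noise, so the theorems do not cover additive subclasses, such as a single implicit-flow block in \cite{dccd}. They also impose no bound on in-degree. As in the linear identification theorem of \cite{llc}, faithfulness is not assumed, and the alternative model in Theorem~\ref{thm:main}(ii) violates it. Theorems~\ref{thm:generic} and~\ref{thm:single} concern mechanisms and make no claim about graphs. The constructions give no lower bound on the size of the ambiguity. A condition on the targets that is both necessary and sufficient remains unknown.

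\appendix
\bigskip
\noindent{\Large\bfseries Appendices}
\medskip

\noindent Appendix~\ref{app:theory} proves Theorems~\ref{thm:main} and~\ref{thm:generic}. Appendix~\ref{app:single} proves Theorem~\ref{thm:single}, and uses only Lemma~\ref{lem:regular} from Appendix~\ref{app:theory}.

\section{Theory}\label{app:theory}

\subsection{Preliminaries}

We use two published theorems.

\begin{known}[Generic intersections \cite{bgm}]\label{thm:bgm}
Let $v_1,\dots,v_N$ be generic vectors in $\R^k$, with $N\ge k$. Let $A_1,\dots,A_\ell\subseteq\{1,\dots,N\}$ have at most $k$ elements each. Then
\[
\dim\bigcap_{i=1}^{\ell}\operatorname{span}\{v_h:h\in A_i\}
= k-\min\sum_{P}\Big(k-\Big|\bigcap_{i\in P}A_i\Big|\Big),
\]
where the minimum is over partitions of $\{1,\dots,\ell\}$ and the sum is over the blocks $P$.
\end{known}

\begin{known}[Nash--Moser {\cite[III.1.1.3]{hamilton}}]\label{thm:nm}
Let $\mathcal P$ be a smooth tame map from an open subset of a tame Fr\'echet space to a tame Fr\'echet space. Suppose that its derivative has a smooth tame family of right inverses. Then $\mathcal P$ is locally surjective and has a smooth local right inverse near each point.
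\end{known}

For a closed ball $B$, let $C_0^\infty(B)$ be the space of smooth functions on $B$ that vanish to infinite order on the boundary. We extend such functions by zero. This space is tame, and nonlinear differential operators are smooth tame maps \cite[II.1.3, II.2.2]{hamilton}.

We also use standard facts about differential operators \cite{gw}. If $\EE$ is a field with commuting derivations $\partial_1,\dots,\partial_n$, then $\EE[\partial]$ is a left and right Noetherian domain. It has a skew field of fractions, and passing to fractions is exact. In particular, a matrix over $\EE[\partial]$ with more rows than columns is annihilated on the left by a nonzero row over $\EE[\partial]$. The same holds with rows and columns, and left and right, exchanged.

\begin{lemma}\label{lem:regular}
Let $T$ satisfy Assumption~\ref{as:regular}. Let $T'$ be smooth, with all principal minors of its Jacobian positive and $|T_i'-T_i|\le\frac12\min(T_i,1-T_i)$ for all $i$. Then $T'$ satisfies Assumption~\ref{as:regular}.
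\end{lemma}

\begin{proof}
Fix $x_{V\setminus U}$. The map $x_U\mapsto T'_U(x)$ is a local diffeomorphism into $(0,1)^U$. It is proper, because $T'_U$ approaches the boundary whenever $T_U$ does. It is therefore a covering of a simply connected set, and so a diffeomorphism.
\end{proof}

The lemma applies to every sufficiently $C^1$-small perturbation supported in a fixed compact set.

\subsection{The symbol of the linearized equations}

In this subsection and the next, $\cU$ is a spread family of $K\ge1$ subsets of $S=\{1,\dots,n\}$. Put $\cF=\cU\cup\{\emptyset\}$. Applying the definition to $\cF$ and to $\{\emptyset,U\}$ gives $K<n$ and $|U|\ge2$ for all $U\in\cU$. Vectors indexed by $U$ are padded with zeros to vectors indexed by $S$.

For an $n\times n$ matrix $J$ and $\xi\in\R^n$, set
\[
\alpha_U=J_U^{-\top}\xi_U\qquad(U\in\cU).
\]
Let $\rho$ be an auxiliary $(n-1-K)\times n$ matrix, possibly empty. Stack the rows $\alpha_U^\top$ on $\rho$, and let $a=a(J,\xi,\rho)$ be the vector of signed maximal minors of the resulting matrix. Put $w_U=J_U^{-1}a_U$. These vectors are rational in $J$ and polynomial in $(\xi,\rho)$, and
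\begin{equation}\label{eq:orth}
\xi\cdot w_U=\alpha_U\cdot a=0 .
\end{equation}

\begin{lemma}\label{lem:symbol}
For generic $(J,\xi)$ the vectors $\alpha_U$, $U\in\cU$, are linearly independent. For each $U\in\cU$, none of the functions $(w_U)_l$ with $l\in U$, or $(Jw_U)_j$ with $j\in S$, vanishes identically.
\end{lemma}

\begin{proof}
\emph{Independence.} In $\R^{n+1}$ put $v_{j,0}=(e_j,0)$ and $v_{j,1}=(Je_j,-\xi_j)$. Up to a change of basis, these are $2n$ generic vectors. For $U\in\cF$ let
\[
A_U=\{(j,1):j\in U\}\cup\{(j,0):j\notin U\}.
\]
The vectors indexed by $A_U$ span $(\alpha_U,1)^\perp$, where $\alpha_\emptyset=0$. The intersection of these spans over $\cF$ is therefore $N\times\{0\}$, where
\[
N=\{a\in\R^n:\alpha_U\cdot a=0\text{ for all }U\in\cU\}.
\]
In Theorem~\ref{thm:bgm}, a block $P\subseteq\cF$ contributes $1+|\var(P)|$. This equals $1$ for a singleton and is at least $|P|+1$ otherwise. The minimum is thus $K+1$, and only the partition into singletons attains it. Hence $\dim N=n-K$, and the $\alpha_U$ are independent.

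Whenever the $\alpha_U$ are independent, every nonzero element of $N$ is a multiple of $a(J,\xi,\rho)$ for some $\rho$. For each remaining claim it therefore suffices to find one such $(J,\xi)$ and one $a\in N$ for which the stated quantity is nonzero.

\emph{Indices in $U$.} For $a\in N$, equation \eqref{eq:orth} gives the unique expansion
\[
(a,0)=\sum_{l\in U}(w_U)_l\,v_{l,1}+\sum_{j\notin U}(a-Jw_U)_j\,v_{j,0},
\]
where $w_\emptyset=0$. Delete one index from one set $A_U$. Every partition now contributes at least $K+2$, so the dimension of the intersection drops. Thus no coefficient of this expansion vanishes on all of $N$. This proves the claim for $(w_U)_l$. The case $U=\emptyset$ shows that a generic $a\in N$ has no zero coordinate. Since $(Jw_U)_j=a_j$ for $j\in U$, that case is also settled.

\emph{Indices outside $U$.} Fix $j\notin U$. Start from generic $(J,\xi)$ and an $a\in N$ with no zero coordinate. Replace column $j$ of $J$ by $a$, set $\xi_j=0$, and let the off-diagonal entries of row $j$ be a free vector $r$.

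If $U'\not\ni j$, then $\alpha_{U'}$ is unchanged. If $U'\ni j$, then $\alpha_{U'}\cdot a=(\alpha_{U'}^\top J)_j=\xi_j=0$. So $a$ remains in $N$.

At $r=0$, the coordinates of $\alpha_{U'}$ other than $j$ are those of $\alpha_{U'\setminus j}$. The sets $U'\setminus j$, for $U'\in\cF$, are distinct, and each subfamily $P$ of them has $1+|\var(P)|\ge|P|$. The first step, applied on $S\setminus j$, shows that the vectors $\alpha_{U'\setminus j}$, $U'\in\cU$, are independent. Hence the $\alpha_{U'}$ are independent for small $r$.

Finally, $w_U=J_U^{-1}a_U$ is nonzero and does not depend on $r$. So $(Jw_U)_j=r\cdot w_U\ne0$ for a suitable small $r$.
\end{proof}

\subsection{A differential right inverse}

Treat the derivatives $\partial^\gamma T_i$, for $i\in S$ and $\gamma\in\mathbb N^n$, as independent indeterminates. Let $\FF$ be the field that they generate over $\R$, with the evident derivations. From now on $J_{il}=\partial_lT_i$, and $C_U=(\det J_U)J_U^{-1}$.

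For an antisymmetric $U\times U$ matrix $\eta_U$, put $(\Div\eta_U)_l=\sum_{m\in U}\partial_m\eta_{U,lm}$. Define a matrix $\cL$ over $\FF[\partial]$ by
\[
\cL(u,\eta)=\big(C_Uu_U+\Div\eta_U\big)_{U\in\cU}.
\]
The divergence of the $U$-component of $\cL(u,\eta)$ is the first variation of $\det J_U$ in the direction $u$.

\begin{lemma}\label{lem:inverse}
There is a matrix $R$ over $\FF[\partial]$ with $\cL R=\mathrm{Id}$. There is also a column $G$ over $\FF[\partial]$ with $\cL G=0$ whose $u$-part is nonzero.
\end{lemma}

\begin{proof}
\emph{The column $G$.} Choose $l_U\in U$, and allow $\eta_U$ to be nonzero only in row and column $l_U$. There remain $n+\sum_U(|U|-1)$ unknowns and $\sum_U|U|$ equations. As $K<n$, there is a nonzero null column. If its $u$-part vanished, then $\partial_{l_U}\eta_{U,ml_U}=0$ in $\FF[\partial]$ for all $m\ne l_U$, and the whole column would vanish.

\emph{Reduction for $R$.} By taking formal adjoints, it suffices to show that $\cL^\ast$ has a left inverse. The equations $\cL^\ast\theta=0$ read
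\begin{equation}\label{eq:adjoint}
\sum_{U\in\cU}C_U^\top\theta_U=0,\qquad
\partial_l\theta_{U,m}=\partial_m\theta_{U,l}\quad(l,m\in U).
\end{equation}
Let $M$ be the left $\FF[\partial]$-module with generators $\theta_{U,l}$ and relations \eqref{eq:adjoint}. A left inverse exists exactly when $M=0$. Let $\EE$ be the field of fractions of the symmetric algebra of the $\FF$-vector space $M$. The derivations extend to commuting derivations of $\EE$, and $M$ embeds in $\EE$. It remains to show that \eqref{eq:adjoint} forces $\theta=0$ in $\EE$.

\emph{Varying $T$.} Let $\delta:\EE\to\Omega$ be the universal derivation over $\R$, so that $\Omega$ is the space of K\"ahler differentials. It is a left $\EE[\partial]$-module, and $\delta$ commutes with each $\partial_l$ \cite{johnson}. The $\partial^\gamma T_i$ are algebraically independent and the characteristic is zero. Hence $\delta T_1,\dots,\delta T_n$ are linearly independent over $\EE[\partial]$.

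Extend scalars in $\Omega$ to the skew field of fractions. The $\delta T_i$ stay independent. Setting $h_U=\partial_{l_U}^{-1}\delta\theta_{U,l_U}$, the second part of \eqref{eq:adjoint} gives
\[
\delta\theta_{U,l}=\partial_lh_U\qquad(l\in U).
\]

We use the following observation twice. Suppose that $\mathsf Bh+\mathsf H\,\delta T=0$, where $h$ has $k$ components and each entry of $\mathsf B$ and $\mathsf H$ has the form $\sum_lc_l\partial_l$ with $c_l\in\EE$. Replacing $\partial$ by indeterminates $\zeta$, we have
\begin{equation}\label{eq:rank}
\operatorname{rank}_{\EE(\zeta)}\big[\,\mathsf B(\zeta)\ \ \mathsf H(\zeta)\,\big]\le k .
\end{equation}
Indeed, restrict to any $k+1$ rows. Some nonzero row $\mathsf A$ over $\EE[\partial]$ satisfies $\mathsf A\mathsf B=0$. Then $\mathsf A\mathsf H\,\delta T=0$, so $\mathsf A\mathsf H=0$. The part of $\mathsf A$ of highest order gives a nontrivial relation among those rows of the matrix in \eqref{eq:rank}.

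\emph{First application.} Applying $\delta$ to the first equation of \eqref{eq:adjoint} gives $\mathsf Bh+\mathsf H\,\delta T=0$ with $h=(h_U)_{U\in\cU}$. Write $\alpha_U=\alpha_U(J,\zeta)$ and $\beta_U=J_U^{-\top}\theta_U$. The columns of $\mathsf B(\zeta)$ are $(\det J_U)\alpha_U$. Differentiating $C_U^\top$ with respect to $J$ in the direction $v\zeta^\top$ gives
\[
\mathsf H(\zeta)v=\sum_{U\in\cU}\det J_U\,\big[(\alpha_U\cdot v)\,\beta_U-(\beta_U\cdot v)\,\alpha_U\big].
\]
By Lemma~\ref{lem:symbol}, $\mathsf B(\zeta)$ has rank $K$. So \eqref{eq:rank} puts $\mathsf H(\zeta)v$ in the span of the $\alpha_U$. Taking the product with $a(J,\zeta,\rho)$ yields
\[
\sum_{U\in\cU}\det J_U\,(\alpha_U\cdot v)(a\cdot\beta_U)=0\qquad\text{for all }v.
\]
The $\alpha_U$ are independent, so $a\cdot\beta_U=0$ for each $U$. That is,
\begin{equation}\label{eq:kill}
\theta_U\cdot w_U(J,\xi,\rho)=0\qquad\text{identically in }(\xi,\rho).
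\end{equation}
In particular, $\theta_U$ also annihilates the derivatives of $w_U$ with respect to $\xi$ and $\rho$.

\emph{Second application.} Fix $U$. By Lemma~\ref{lem:symbol}, we can choose real $(\xi,\rho)$ such that $w^1=w_U(J,\xi,\rho)$ has $w^1_l\ne0$ for all $l\in U$ and $(Jw^1)_i\ne0$ for all $i\in S$. Choose real $(\xi',\rho')$ such that $w^2=w_U(J,\xi',\rho')\ne0$ and $\xi'\cdot w^1\ne0$. Since $\xi'\cdot w^2=0$, the vectors $w^1$ and $w^2$ are independent.

Put $Q^m_{il}=\theta_U\cdot\partial w^m/\partial J_{il}$. Applying $\delta$ to $\theta_U\cdot w^m=0$ gives
\[
(w^m\cdot\partial)\,h_U+\sum_{i\in S}(Q^m_i\cdot\partial)\,\delta T_i=0,\qquad m=1,2 .
\]
By \eqref{eq:rank} with $k=1$,
\[
(w^1\cdot\zeta)(Q_i^2\cdot\zeta)=(w^2\cdot\zeta)(Q_i^1\cdot\zeta).
\]
The linear forms $w^1\cdot\zeta$ and $w^2\cdot\zeta$ are coprime. Hence $Q^1_{il}=\pi_iw^1_l$ for some $\pi_i\in\EE$.

\emph{Two scalings.} Multiply row $i$ of $J$ by $t$ and column $i$ of $\rho$ by $1/t$. This divides coordinate $i$ of every $\alpha_{U'}$ by $t$. It therefore divides every coordinate of $a$ except $a_i$ by $t$, and replaces $w_U$ by $w_U/t$. Differentiating at $t=1$ and using \eqref{eq:kill} gives
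\[
0=\sum_lJ_{il}Q^1_{il}=\pi_i\,(Jw^1)_i .
\]
Thus every $\pi_i$ vanishes, and $Q^1=0$.

Now multiply column $l$ of $J$ and $\xi_l$ by $t$, where $l\in U$. This fixes every $\alpha_{U'}$ and $a$, and it divides only coordinate $l$ of $w_U$ by $t$. Differentiating at $t=1$ and using \eqref{eq:kill} gives
\[
-\theta_{U,l}\,w^1_l=\sum_iJ_{il}Q^1_{il}=0 .
\]
Hence $\theta_{U,l}=0$ for all $U$ and $l$, as required.
\end{proof}

\subsection{Exact local deformations}

We return to functions on $\R^d$. The variables outside $S$ act as parameters.

\begin{prop}\label{prop:local}
Let $\emptyset\ne S\subseteq V$ and let $\cU$ be a spread family of subsets of $S$. There is a nonzero polynomial $\Delta$ in finitely many $x_S$-derivatives of $T_S$ with the following property. Suppose that $T$ is smooth and $\Delta(T)(x^0)\ne0$. Let $B$ be a sufficiently small closed ball around $x^0$, and let $\epsilon>0$. Then there are $j\in S$ and a smooth curve $\tau\mapsto u^\tau\in C_0^\infty(B)^S$, defined for small $|\tau|$, such that
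\[
\|u^\tau\|_{C^1}<\epsilon,\qquad u^\tau_j(x^0)=\tau,\qquad
\det\big(D(T+u^\tau)\big)_U=\det(DT)_U\quad\text{for all }U\in\cU .
\]
\end{prop}

\begin{proof}
If $\cU$ is empty, take multiples of a bump function. Otherwise take $R$ and $G$ from Lemma~\ref{lem:inverse}. Choose $j$ such that the $u_j$-entry of $G$ has a nonzero coefficient. Let $\Delta$ be the numerator of this coefficient times a common denominator of all coefficients of $R$ and $G$. The identities $\cL R=\mathrm{Id}$ and $\cL G=0$ then hold for any smooth map $T'$ wherever $\Delta(T')\ne0$.

Choose $B$ so that $\Delta(T)\ne0$ on $B$. We work with $T'=T+u$, for $u$ in a neighborhood of $0$ in $C_0^\infty(B)^S$ on which $\Delta(T')\ne0$ throughout $B$ and $\|u\|_{C^1}<\epsilon$.

For $U=\{i_1<\dots<i_k\}$, let $\mathrm d$ be the exterior derivative in the variables $x_U$, and put
\[
Y_U(T')=T'_{i_1}\,\mathrm dT'_{i_2}\wedge\dots\wedge\mathrm dT'_{i_k},
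\qquad\text{so that}\qquad \mathrm dY_U(T')=\det(DT')_U\,\mathrm dx_U .
\]
For $(k-2)$-forms $\eta_U$ with coefficients in $C_0^\infty(B)$, define
\[
\mathcal P(u,\eta)=\big(Y_U(T+u)-Y_U(T)+\mathrm d\eta_U\big)_{U\in\cU}.
\]
This is a smooth tame map between finite powers of $C_0^\infty(B)$. If $\mathcal P(u,\eta)=0$, applying $\mathrm d$ shows that the minors agree.

By the Leibniz rule, the variation of $Y_U$ at $T'$ in the direction $v$ is
\[
\sum_{m=1}^k(-1)^{m-1}v_{i_m}\bigwedge_{l\ne m}\mathrm dT'_{i_l}+\mathrm d\big(N_U(T')v\big).
\]
Here $N_U(T')v$ is a $(k-2)$-form that is linear in $v$ and polynomial in $T'$ and $DT'$. Identify $(k-1)$-forms with vectors and $(k-2)$-forms with antisymmetric matrices, choosing signs so that $\mathrm d$ becomes the divergence. The sum above becomes $C_Uv_U$. Therefore
\[
D\mathcal P(u,\eta)(v,\kappa)=\cL_{T'}\big(v,\ \kappa+N(T')v\big).
\]
The substitution $(v,\kappa)\mapsto(v,\kappa+N(T')v)$ is invertible. Thus $R_{T'}$ gives a right inverse $\mathcal R_u$ of $D\mathcal P$, and $G_{T'}f_0$ gives an element $g_u$ of its kernel for any $f_0\in C_0^\infty(B)$. Both are differential expressions, so they are smooth tame.

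Let $\ell(u,\eta)=u_j(x^0)$. By the choice of $\Delta$ we can pick $f_0$ with $\ell(g_0)\ne0$. After shrinking the neighborhood, $\ell(g_u)\ne0$ throughout. The derivative of $(\mathcal P,\ell)$ then has the smooth tame right inverse
\[
(f,\tau)\longmapsto\mathcal R_uf+\frac{\tau-\ell(\mathcal R_uf)}{\ell(g_u)}\,g_u .
\]
Theorem~\ref{thm:nm} gives a smooth right inverse of $(\mathcal P,\ell)$ near $(0,0)$. Its values at $(0,\tau)$ form the required curve.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:generic}}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Apply Proposition~\ref{prop:local} with $S=V$. The condition $\Delta(T)\not\equiv0$ is open. It is dense because small compactly supported perturbations can move any finite set of derivatives at a point in any direction, and they preserve Assumption~\ref{as:regular} by Lemma~\ref{lem:regular}. For $T$ in this set and small $\epsilon$, the maps $T+u^\tau$ define distinct unconfounded models. By \eqref{eq:density} they are indistinguishable from $T$.
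\end{proof}

\begin{lemma}\label{lem:minimal}
If $S$ is a minimal set at which the trace condition fails, then the distinct nonempty sets $U_k\cap S$ form a spread family.
\end{lemma}

\begin{proof}
Let $\cF$ consist of these sets and $\emptyset$, so that $|\cF|\le|S|$. Let $P\subseteq\cF$ with $|P|\ge2$, and put $W=\var(P)\ne\emptyset$. If $W=S$, then $|P|\le|W|$. Otherwise, minimality shows that $\cF$ has at least $|S|-|W|+1$ distinct intersections with $S\setminus W$, counting the empty one. All members of $P$ have the same intersection. Hence
\[
|S|-|W|+1\le|\cF|-|P|+1\le|S|-|P|+1,
\]
and again $|P|\le|W|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Choose disjoint closed balls $B_S\subset\R^d$ with centers $x^S$, one for each nonempty $S\subseteq V$. Put
\[
T_i^\ast(x)=\Phi(x_i)+\sum_{S\ni i}v_i^S(x),\qquad v^S\in C_0^\infty(B_S)^S .
\]
There are finitely many spread families on $S$. We can therefore choose $v^S$ arbitrarily small so that all their polynomials $\Delta$ are nonzero for $T^\ast$ at $x^S$. For small $v^S$, the map $T^\ast$ satisfies Assumption~\ref{as:regular} and has $|J_{ij}/J_{ii}|\le L/(4d)$ for $i\ne j$. Let $M^\ast$ be the unconfounded model that it defines.

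Suppose that a design violates the trace condition, and let $S$ be a minimal violating set. By Lemma~\ref{lem:minimal}, Proposition~\ref{prop:local} applies to its nonempty traces on $S$. It gives maps $T^\tau=T^\ast+u^\tau$ that differ from $T^\ast$ only in $B_S$ and only in the components in $S$. For small $\epsilon$, they satisfy Assumption~\ref{as:regular} and $|J_{ij}/J_{ii}|\le L/(2d)$.

On $B_S$ we have $T_i^\tau=\Phi(x_i)$ for $i\notin S$. So there
\[
\det(DT^\tau)_{U_k}=\det(DT^\tau)_{U_k\cap S}\prod_{i\in U_k\setminus S}\Phi'(x_i)=\det(DT^\ast)_{U_k}.
\]
Outside $B_S$ nothing has changed. The models $T^\tau$ are thus indistinguishable from $M^\ast$. They are distinct because $u_j^\tau(x^S)=\tau$.

(ii) Carry out the construction in (i) on $V\setminus\{m\}$; it also works for a single node. Add the component $T_m=\Phi(x_m)$, and call the result $M_m^\ast$. Suppose that the trace condition fails at some $S\not\ni m$. Applying (i) to the free sets $U_k\setminus\{m\}$ gives a smooth family $T^\tau$ on $V\setminus\{m\}$ whose corresponding minors equal those of $T^\ast$.

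Let $\tau(\cdot)$ be a nonconstant, compactly supported smooth function with small $C^1$ norm, and put
\[
T'(x)=\big(T^{\tau(x_m)}(x_{-m}),\ \Phi(x_m)\big).
\]
This system is block triangular. It satisfies Assumption~\ref{as:regular}, and its minors on the sets $U_k$ equal those of $M_m^\ast$. It is $L$-contractive if $\tau'$ is small enough. Since $T'_j(x^S,x_m)=T^\ast_j(x^S)+\tau(x_m)$, it has the edge $m\to j$.

A design with $K<d$ violates the trace condition at $V$, and one with $K<d-1$ violates it at $V\setminus\{m\}$. Finally, $M^\ast$ and $M_m^\ast$ do not depend on the design. Suppose that an adaptive procedure run on one of them stops after too few experiments. On the alternative model constructed for those experiments it receives the same answers, and so returns the same output.
\end{proof}

\section{Proof of Theorem~\ref{thm:single}}\label{app:single}

\subsection{The two models}

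Fix a small $\nu>0$. Let $s:\R\to\R$ be smooth and even, with $|s'|\le\nu$ and $s(x)=\nu|x|+\text{const}$ for large $|x|$. We also require $s\equiv0$ on one open interval and $s\equiv\pi/2$ on another. Call these two intervals the \emph{plateaus}.

Let $\Lambda$ be the standard Cauchy distribution function, and write $\dot f=f'/\Lambda'$. Put $k=e^{-(1+\mathrm i)s}$. The functions $k$ and $\dot k$, and all their derivatives, decay exponentially.

With $\sigma(t)=1/(1+e^{-t})$, define
\[
\omega(t)=\frac{\sigma(t+\pi)-\sigma(t-\pi)}{2\pi},\qquad
W(t)=\int_{-\infty}^t\omega(r)\,dr,\qquad
E(t)=\int_{-\infty}^te^{\mathrm ir}\omega(r)\,dr .
\]
By telescoping,
\begin{equation}\label{eq:period}
\sum_{n\in\mathbb Z}\omega(t+2\pi n)=\frac1{2\pi}.
\end{equation}
So $\omega$ is a positive probability density and $E(\infty)=0$. Since $\omega(t)$ is comparable to $e^{-|t|}$, we get $|E|\le\min(W,1-W)\le C\omega$.

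The unperturbed forward map is $y=y(x)$, where
\[
y_1=\Lambda(x_1),\qquad y_2=\Lambda(x_2),\qquad y_3=W(t),\qquad t=x_3+2s(x_1)-2s(x_2).
\]
It is triangular and satisfies Assumption~\ref{as:regular}. Define $T^\pm=y\pm\epsilon u$, where
\begin{align*}
u_1&=\re\big[k(x_1)\,\overline{\dot k(x_2)}\,e^{\mathrm it}\big],&
u_2&=\re\big[\dot k(x_1)\,\overline{k(x_2)}\,e^{\mathrm it}\big],&
u_3&=-\re\big[\dot k(x_1)\,\overline{\dot k(x_2)}\,E(t)\big].
\end{align*}
All $O(\epsilon)$ bounds below are uniform in $x$, with $s$ fixed.

The decay estimates give $|u_i|\le C\min(y_i,1-y_i)$. After its rows are divided by $\Lambda'(x_1)$, $\Lambda'(x_2)$ and $\omega(t)$, the Jacobian of $T^\pm$ is
\begin{equation}\label{eq:jac}
\begin{pmatrix}1&0&0\\0&1&0\\2s'(x_1)&-2s'(x_2)&1\end{pmatrix}+O(\epsilon).
\end{equation}
So each principal minor of $DT^\pm$ is $1+O(\epsilon)$ times that of $Dy$. By Lemma~\ref{lem:regular}, both maps satisfy Assumption~\ref{as:regular} for small $\epsilon$. By \eqref{eq:jac}, they are $L$-contractive if first $\nu$ and then $\epsilon$ are small enough. Also $\partial_2T_1^\pm=\pm\epsilon\,\partial_2u_1\not\equiv0$.

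\subsection{The interventional distributions}

On a slice where $x_i$ is fixed, use $y_{-i}$ as coordinates. We claim that $u_{-i}$ has zero divergence in these coordinates.

For $i=1$, the variable $t$ is a function of $y_3$, and $dE/dy_3=e^{\mathrm it}$. Hence
\[
\frac{\partial u_2}{\partial y_2}=\re\big[\dot k(x_1)\overline{\dot k(x_2)}e^{\mathrm it}\big]=-\frac{\partial u_3}{\partial y_3}.
\]
The case $i=2$ is the same. For $i=3$, the definition of $t$ gives
\[
\psi:=k(x_1)\overline{k(x_2)}e^{\mathrm it}=\overline{k(x_1)}\,k(x_2)\,e^{\mathrm ix_3}.
\]
Differentiating the last expression with $x_3$ fixed, we find
\[
u_1=\re\big[-(1-\mathrm i)\dot s(x_2)\psi\big]=\im\frac{\partial\psi}{\partial y_2},\qquad
u_2=\re\big[-(1+\mathrm i)\dot s(x_1)\psi\big]=-\im\frac{\partial\psi}{\partial y_1}.
\]
This proves the claim.

A $2\times2$ matrix $D$ with zero trace has $\det(I\pm\epsilon D)=1+\epsilon^2\det D$. Therefore the slice Jacobian
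\[
q_i=\det\big(\partial T^\pm_{-i}/\partial y_{-i}\big)=1+O(\epsilon)
\]
does not depend on the sign. Neither, then, does $\det(DT^\pm)_{V\setminus i}$. By \eqref{eq:density}, part (i) follows.

\subsection{The observational distribution}

Regard $T^\pm$ as diffeomorphisms of the cube with coordinates $y$. By the \emph{$(j,l)$-marginals} of a function $p$ on the cube we mean the densities of the images of $p\,dy$ under $(T_j^+,T_l^+)$ and under $(T_j^-,T_l^-)$.

\begin{lemma}\label{lem:obs}
For small $\epsilon$ there is a continuous density $p=1+O(\epsilon)$ on the cube whose six bivariate marginals are all uniform.
\end{lemma}

\begin{proof}
For $j=1,2$, let $\iota_j$ be the reflection $y_j\mapsto1-y_j$. We call a function \emph{even in $y_j$} if it is invariant under $\iota_j$. Since $k$ is even and $\dot k$ is odd,
\begin{equation}\label{eq:mirror}
\iota_j\circ T^+\circ\iota_j=T^-,\qquad j=1,2 .
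\end{equation}

\emph{Step 1: the pair $(1,2)$.} Start from $p_0=q_3$, which is even in $y_1$ and $y_2$ by \eqref{eq:mirror}. In the coordinates $(y_1,y_2,x_3)$, its measure is $q_3\,\omega(t)\,dy_1dy_2dx_3$. The functions $q_3$, $T_1^\pm$ and $T_2^\pm$ are $2\pi$-periodic in $x_3$. By \eqref{eq:period}, the $(1,2)$-marginals of $p_0$ are averages, over one period, of the images of $q_3\,dy_1dy_2$. Each of these images is uniform.

By \eqref{eq:mirror}, the two $(2,3)$-marginals of $p_0$ coincide and are even in their first argument. Write them as $1-f_1$. On each slice with $y_1$ fixed, $q_1$ is mapped to the uniform density, and $p_0/q_1=1+O(\epsilon)$. So $f_1$ is continuous and $O(\epsilon)$. Since $T_2^\pm$ is uniform under $p_0$, we have $\int f_1(y_2,y_3)\,dy_3=0$. Similarly, both $(1,3)$-marginals equal $1-f_2$, where $f_2$ has the corresponding properties.

\emph{Step 2: corrections invisible to the pair $(1,2)$.} When $x_1$ lies in the plateau with $s=s_\ast$, the maps are shears:
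\[
T^\pm(y)=\big(y_1\pm A(y_2)\,\gamma(y_2,y_3),\ y_2,\ y_3\big),
\]
where
\[
A=-\sqrt2\,\epsilon\,\dot s(x_2)\,e^{-s_\ast-s(x_2)},\qquad
\gamma=\cos\big(t+s(x_2)-s_\ast-\pi/4\big).
\]
Here $A=O(\epsilon)$ is odd in $y_2$, and $\gamma$ is even in $y_2$. By \eqref{eq:period}, $\int\gamma\,dy_3=0$ and $\int\gamma^2\,dy_3=\frac12$.

Let $\chi(y_1)$ be a smooth probability density with compact support in this plateau. Put $\chi_h(y_1)=\frac12\int_{-1}^1\chi(y_1+rh)\,dr$. Let $f(y_2,y_3)$ be bounded, continuous and even in $y_2$, with $\int f\,dy_3=\int f\gamma\,dy_3=0$. Writing the third coordinate as a subscript, define
\[
\Gamma(a,b,c)=2(f_a\gamma_b+f_b\gamma_c+f_c\gamma_a),\qquad
g(y_1,y_2,a)=\iint\Gamma(a,b,c)\,(\gamma_b-\gamma_c)\,\chi_{A(\gamma_b-\gamma_c)}(y_1)\,db\,dc .
\]
The function $g$ is continuous, even in $y_2$, and bounded by $C\|f\|_\infty$. For small $\epsilon$, its support and the images of its support under $T^\pm$ lie over the plateau. The four integral identities for $\gamma$ and $f$ give $\int g\,dy_1=f$. So both $(2,3)$-marginals of $g$ equal $f$.

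Both $(1,2)$-marginals of $g$ vanish. To see this, let $\Xi'=\chi$. Where $A\ne0$, the marginal at $(z,y_2)$ is
\[
\frac1{2A}\iiint\Gamma(a,b,c)\Big[\Xi\big(z+A(\mp\gamma_a+\gamma_b-\gamma_c)\big)-\Xi\big(z+A(\mp\gamma_a-\gamma_b+\gamma_c)\big)\Big]\,da\,db\,dc .
\]
For either sign, the two terms in brackets differ by a cyclic permutation of $(a,b,c)$. As $\Gamma$ is cyclically symmetric, the integral is zero. Where $A=0$, the marginal is $\chi(z)\int f\,dy_3=0$.

The functions $\gamma$ of the two plateaus differ in phase by $\pi/2$, so they are orthogonal in $L^2(dy_3)$. Using the $\gamma$ of the first plateau, split
\[
f_1=\Big(f_1-2\gamma\int f_1\gamma\,dy_3\Big)+2\gamma\int f_1\gamma\,dy_3 .
\]
Apply the construction to the first summand on the first plateau, and to the second summand on the second. The sum $g_1=O(\epsilon)$ has $(2,3)$-marginals $f_1$ and $(1,2)$-marginals $0$. It is even in $y_2$, so by \eqref{eq:mirror} its two $(1,3)$-marginals coincide. Call them $r_1$. The function $r_1$ is continuous and $O(\epsilon)$, and it vanishes unless its first argument lies in a plateau.

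When $x_2$ lies in a plateau, the maps are shears of the same form with the indices $1$ and $2$ exchanged and phase $t-s(x_1)+s_\ast+\pi/4$. We obtain in the same way a function $g_2$ with $(1,3)$-marginals $f_2$, with $(1,2)$-marginals $0$, and with a common $(2,3)$-marginal $r_2$ supported over the plateaus.

\emph{Step 3: the remainder.} For both signs, the $(1,2)$-, $(1,3)$- and $(2,3)$-marginals of $p_0+g_1+g_2$ are $1$, $1+r_1$ and $1+r_2$. Comparing one-dimensional marginals gives
\[
\int r_1\,dy_3=\int r_2\,dy_3=0,\qquad \int r_1\,dy_1=\int r_2\,dy_2=:r(y_3).
\]
Put
\[
g_3=r_1(y_1,y_3)\chi(y_2)+\chi(y_1)r_2(y_2,y_3)-\chi(y_1)\chi(y_2)r(y_3).
\]
On the support of $g_3$, both $x_1$ and $x_2$ lie in plateaus, so $u=0$ and $T^\pm$ is the identity. The three marginals of $g_3$ are therefore $0$, $r_1$ and $r_2$. Thus $p=p_0+g_1+g_2-g_3$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}(ii)]
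Let $d=3$, and let $X$ be such that $y(X)$ has the density $p$ of Lemma~\ref{lem:obs}. Give the model $T^\pm$ the noise law of $Z^\pm=\big(\Phi^{-1}(T_i^\pm(X))\big)_{i\le3}$. Both models then have the law of $X$ as their observational distribution.

The coordinates of $Z^\pm$ are pairwise independent and standard normal. By \eqref{eq:density}, the single-node experiments have the same distributions as in part (i), so they agree. The ratio of the density of $Z^\pm$ to the standard Gaussian density is $p/\det(\partial T^\pm/\partial y)$ at the corresponding point. By \eqref{eq:jac} this is $1+O(\epsilon)$.

For $d>3$, add isolated nodes $X_i=Z_i$ with independent standard normal noise. An intervention on such a node leaves $(X_1,X_2,X_3)$ with its observational distribution, on which the two models agree.
\end{proof}

\end{document}
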